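# On the Limits of Model Reuse in Feature Incremental Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When features are added to a learning task, the old data are often replaced by pre-trained models. Two questions arise. 1) How much of the old data must be kept? 2) Can a stored model be worth more than a raw example of the same size? We study them for the worst-case excess hinge risk of norm-bounded linear classifiers, when the new features are independent of the old ones given the label. Let $B\ge9$ and $\tau\le1$ bound the contributions of the old and new features to the score. The learner keeps $kd$ bits about the distribution of the $d$ old features and the label, and then receives $n$ complete examples. Without a storage limit, the minimax excess risk is of order $\tau/\sqrt n$. With the limit, for $k\ge5$ and sufficiently large $d$, we show that it is

$$\frac{\tau}{\sqrt n}+\min\Big\{\frac{B}{\sqrt{k+n}},\ \frac{\tau}{\log^2k}\Big\}$$

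up to a factor $O(\log^4(k+n))$. The factor is constant when $\tau\ge B(k+n)^{-1/2+\delta}$ for a fixed $\delta>0$. In that regime no summary beats raw examples of the same total size by more than a constant factor, and reusing one model has no better worst-case order than training from scratch. The factor is also constant when $k\ge n$ and $B$ is a large multiple of $\tau(k+n)$ or more. The lower bounds use a single scalar new feature.

## 1 Introduction

Generalization bounds are the usual means of comparing learning methods. A smaller upper bound does not by itself show that one method is better, however, and it does not show how much room for improvement remains. Both conclusions require lower bounds.

In feature incremental learning, data arrive in two stages. A monitoring system first records labeled examples with one set of sensors. A new sensor is then installed, and a few examples are recorded with all of them. The old records may be too numerous to keep, so a common approach is to carry a model forward in their place [Hou and Zhou, 2018; Ye et al., 2018].

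Xu et al. [2025] organize the field into four strategies: feature tailoring, data adaption, model reuse and data reconstruction. Their Theorem 2 and Corollary 1 give model reuse a smaller complexity term than training on the current data alone, provided that the weights of the old features stay near the pre-trained ones. Upper bounds are also known for hypothesis transfer [Kuzborskij and Orabona, 2017] and feature incremental clustering [Zhang and Hou, 2026]. Minimax lower bounds are known for regression with missing covariates when all data remain available [Risebrow and Berrett, 2026], and for learning without transfer across feature sets [Kwon and Ham, 2026]. Two questions are left open. 1) How much of the old data must be kept? 2) Can well-chosen models replace many raw examples?

We study a setting that appears favorable to reuse. The old distribution is known exactly during pre-training and never changes. The new features are independent of the old ones given the label, and they move the score by a bounded amount. For the hinge loss and norm-bounded linear outputs, our contributions are as follows.

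- We prove lower bounds for every summary of $kd$ bits. For large $d$, they also cover $k$ real-valued models, provided that the output lies in the span of these models and the current examples. This includes the model reuse objective of Xu et al.
- We give upper bounds that match, for large $d$, within a polylogarithmic factor. They match within constants in two regimes. Storing raw examples is optimal in the first, and storing a library of models is optimal in the second.
- We compare the four strategies. In the first regime, for large $d$, the worst-case excess risk of reusing one model is no smaller in order than that of discarding the old data, while keeping the data can be polynomially better.

The closest techniques come from sketching. Andoni et al. [2020] prove that evaluating the SVM objective within $\varepsilon$ takes $\tilde\Omega(d/\varepsilon^2)$ bits, using the Hadamard structure found by Li et al. [2021]. For optimizing it in a stream, they prove $\Omega(\varepsilon^{-1/2})$ by appending points that fix the optimum. Related reductions appear in [Dagan et al., 2019; Mai et al., 2021]. We borrow both ideas. In those problems, the adversary later chooses a weight vector or appends arbitrary points. Here it can do neither, since it controls only the class-conditional law of one scalar. Our main step is to show that this law is enough to query the old data.

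## 2 Models

### 2.1 Notations

An example consists of old features $x\in\mathbb R^d$, new features $z\in\mathbb R^{d_2}$ and a label $y\in\{\pm1\}$. Fix $B\ge9$ and $0<\tau\le1$. Let $\mathcal P$ be the set of distributions under which $\|x\|\le1$, $\|z\|\le\tau$, and $x$ and $z$ are independent given $y$. The risk and the benchmark are

$$R(w,v)=\mathbb E\big(1-y(w^\top x+v^\top z)\big)_+,\qquad R^*=\min_{\|w\|\le B,\ \|v\|\le1}R(w,v).$$

The current stage provides $n\ge1$ independent complete examples. The storage parameter is an integer $k\ge1$, and $N=k+n$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.2 Formulations

**Definition 1 ($k$-learner).** In the previous stage, a $k$-learner sees the law of $(x,y)$ and writes a message of $kd$ bits. In the current stage, it sees the message and the $n$ examples. It outputs $(\hat w,\hat v)$ with $\|\hat w\|\le2B$ and $\|\hat v\|\le2$. The stages may share randomness. The minimax excess risk is

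$$\mathcal E(k,n)=\inf_{k\text{-learners}}\ \sup_{P\in\mathcal P}\ \big(\mathbb E R(\hat w,\hat v)-R^*\big).$$

The budget is that of order $k$ models, or order $k$ examples, at a constant number of bits per coordinate. Since the first stage knows the old distribution, our lower bounds hold for any number of old examples. The next definition removes the limit on precision.

**Definition 2 (Span learner).** A span learner selects $k$ vectors of $\mathbb R^d$ in the previous stage. Its output obeys the same norm bounds, and $\hat w$ must lie in the span of these vectors and the old-feature vectors of the $n$ current examples. It has no storage limit.

The strategies of Xu et al. take the following forms.

**Strategy 1 (Feature Tailoring).** Fit $w$ to the old features and set $v=0$.

**Strategy 2 (Data Adaption).** Minimize the empirical risk of the current examples.

**Strategy 3 (Model Reuse).** Minimize that empirical risk plus $a_1\|w-w_0\|^2+a_2\|v\|^2$, where $w_0$ is pre-trained and $a_1,a_2>0$. Projecting $w-w_0$ onto the span of the current examples preserves the empirical risk and cannot increase the penalty. Hence, with its output rescaled to obey the norm bounds if necessary, this is a span learner with $k=1$. That remains true for any $w_0$ and any tuning of $a_1,a_2$.

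**Strategy 4 (Data Reconstruction).** Fill in $z$ for stored old examples and train on the result. We fill it in by copying $z$ from a random current example with the same label.

## 3 Generalization Ability Analysis

We begin with the case of unlimited storage. All proofs are in the appendix.

**Lemma 1.** *If the law of $(x,y)$ remains available in the current stage, the minimax excess risk lies between $\tau/(10\sqrt n)$ and $C\tau/\sqrt n$.*

This rate does not involve $B$. The old data can therefore pay the whole cost of learning the old weights. Our main theorem shows that a short summary cannot.

**Theorem 1.** *Let $q\ge1$ be an integer, let $d\ge CqN^{1/q}$, and put $m=\min\{N,d/\log N\}$. Then*

$$\mathcal E(k,n)\ge\frac{c}{q\sqrt N}\,\min\Big\{B,\ \frac{\tau\sqrt m}{q^3N^{3/q}}\Big\}.\tag{1}$$

The storage and the sample size enter only through $N=k+n$. If $\tau\sqrt m\ge BN^\delta$ for a fixed $\delta>0$ and $N$ is large, then $q=\lceil3/\delta\rceil$ gives $\mathcal E\ge c_\delta B/\sqrt N$. This condition allows $d$ to be much smaller than $N$.

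When $B/\tau$ is very large, a second construction gives a sharper bound.

**Theorem 2.** *If $B\ge C\tau N$ and $d\ge C\log N$, then $\mathcal E(k,n)\ge c\tau/\log^2N$.*

**Theorem 3.** *If in addition $d\ge CN$, the lower bounds of Theorems 1 and 2 also hold for span learners.*

All three theorems hold with $d_2=1$, and even if the current stage is told the joint law of $(z,y)$.

The mechanism is as follows. A conditionally independent feature changes only the shape of the loss seen by the old weights. We place points in the old distribution that force some optimal weights to track quantiles of $yz$. These weights then determine which other old examples lie on the sloped side of the hinge. For Theorem 1, the resulting pattern is an arbitrary row of a Hadamard matrix. The remaining weights must correlate with the corresponding signed sum of old examples. Different rows give nearly orthogonal sums, and the summary is written before the row is chosen.

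We next show that these bounds are close to the truth.

**Theorem 4.** *For $k\ge5$ and all $n,d,d_2$,*

$$\mathcal E(k,n)\le C\Big(\frac{\tau}{\sqrt n}+\min\Big\{\frac B{\sqrt N},\frac{\tau}{\log^2k}\Big\}+\frac B{\sqrt d}\Big).\tag{2}$$

The term $B/\sqrt N$ is attained by Strategy 2 or by Strategy 4, the latter using only $\lfloor k/5\rfloor$ old examples. The term $\tau/\log^2k$ is attained by a library of models, one for each approximate shape of the loss. The last term is the cost of rounding the stored vectors.

**Corollary 1.** *Let $k\ge5$ and $d\ge CN\log N$.*

*(i) If $\tau\ge BN^{-1/2+\delta}$ for some $\delta>0$, then, with constants depending only on $\delta$,*

$$\mathcal E(k,n)\asymp\frac\tau{\sqrt n}+\frac B{\sqrt{k+n}}.$$

*For the next two parts, assume also that $d\ge(B/\tau)^2\log^4k$.*

*(ii) If $B\ge C\tau N$ and $k\ge n$, then*

$$\mathcal E(k,n)\asymp\frac\tau{\sqrt n}+\frac\tau{\log^2k}.$$

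*(iii) For all $B$ and $\tau$, the quantity $\tau/\sqrt n+\min\{B/\sqrt N,\tau/\log^2k\}$ equals $\mathcal E(k,n)$ up to a factor $C\log^4N$.*

## 4 Comparison of the Strategies

Table 1 collects the consequences for the four strategies. The first row holds because dropping $z$ changes every score by at most $\tau$, and this loss is attained when $x=0$ and $z=\tau y$. The other rows follow from Section 3 and the proof of Theorem 4.

| Strategy | What is kept | Worst-case excess risk |
|---|---|---|
| Feature tailoring | the best old-feature model | $\Theta(\tau)$ |
| Data adaption | nothing | $\Theta(B/\sqrt n)$ |
| Model reuse | any one real-valued model | $\Omega(B/\sqrt n)$ |
| Data reconstruction | order $k\ge n$ examples | $\Theta(\tau/\sqrt n+B/\sqrt k)$ |
| Best $k$-learner | any $kd$ bits | $\Theta(\tau/\sqrt n+B/\sqrt{k+n})$ |

Table 1: Rates when $\tau\ge Bn^{-1/2+\delta}$ for fixed $\delta>0$, $k\ge5$ and $d\ge CN\log N$.

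For example, take $\tau=1$ and $B=n^{1/4}$, with $n$ and $d$ large. Keeping the old distribution gives excess risk of order $n^{-1/2}$. Every summary of at most $nd$ bits leaves $\Omega(n^{-1/4})$, which is the rate obtained by keeping nothing. To recover $O(n^{-1/2})$, storage of order $n^{3/2}d$ bits is necessary and sufficient.

This does not contradict the comparison of Xu et al., which assumes that the old weights stay close to $w_0$. It shows that a bounded, conditionally independent new feature is not enough to deliver that advantage, however $w_0$ is trained.

If the storage may not depend on $B$, the cost is much higher. Let $\varepsilon/\tau$ be small and $n=\lceil C(\tau/\varepsilon)^2\rceil$. By Theorems 2 and 4, for sufficiently large $B$ and $d$, the least $k$ that gives excess risk $\varepsilon$ is $\exp(\Theta(\sqrt{\tau/\varepsilon}))$.

## 5 Conclusion

For hinge-loss linear classifiers with conditionally independent new features, we determined the trade-off between storage and current examples in high dimension. In the regime of Corollary 1(i), a stored model is worth only a constant number of examples in the worst case.

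Outside the two sharp regimes, a factor of up to $\log^4N$ remains. The lower bounds do not address smooth losses or classification error. They also do not cover nonlinear combinations of stored models, such as ROC hulls [Provost and Fawcett, 2001] or omnipredictors [Hu et al., 2024; Bateni et al., 2026].

## Appendix A: Lower Bounds

Rescale $x$ by $B/2$ and $w$ by $2/B$. Then $\|x\|\le B/2$, the benchmark has $\|w\|\le2$, and the learner has $\|\hat w\|\le4$.

Every hard distribution has the form $x=yu$, $z=y\zeta$, where $y$ is a uniform sign, $\zeta$ is a scalar, and $y,u,\zeta$ are independent. Thus $x$ and $z$ are independent given $y$, and

$$R(w,v)=\mathbb E(1-w^\top u-v\zeta)_+.$$

### A.1 Steering the old weights

Fix an integer $r\ge1$ and put

$$\mu=\frac1{200},\qquad \pi=\frac38(1-\mu),\qquad \Delta=\frac\tau{2r},\qquad \gamma=\frac{\mu\tau}{8r^3},\qquad d'=d-r-1.$$

For $\sigma\in\{0,1\}^r$, give $\zeta$ the following law. It equals $-\tau$ with probability $\pi$ and $\tau$ with probability $\frac58(1-\mu)$. For each $j\le r$, it equals $\zeta_j=(2j-2+\sigma_j)\Delta$ with probability $\mu/r$. Note that $0\le\zeta_1<\dots<\zeta_r<\tau$.

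The function $\psi_\sigma(a)=\mathbb E(a-\tau-\zeta)_+$ is convex. It vanishes on $(-\infty,0]$, has slope $\pi$ on $[0,\tau]$, and has slope $1$ on $[2\tau,\infty)$.

A *payload* is a finite list of triples $(\beta,\lambda,\eta)\in\mathbb R\times\mathbb R^r\times\mathbb R^{d'}$ satisfying

$$|\beta|\le1,\qquad \sqrt r\,\|\lambda\|\le B/4,\qquad \|\eta\|\le B/4.\tag{3}$$

Let $G_\sigma(s,f)$ be the average of $\psi_\sigma(\beta+\lambda^\top s+\eta^\top f)$ over the list. Write weight vectors as $w=(b,s/\sqrt r,f)$ with $b\in\mathbb R$, $s\in\mathbb R^r$ and $f\in\mathbb R^{d'}$.

**Lemma 2.** *For each payload there is a law of $u$, with $\|u\|\le B/2$ and not depending on $\sigma$, such that for all $\sigma,w,v$,*

$$R(w,v)\ge K_\sigma+\frac\mu2\big(\gamma\|s-\sigma\|_1+G_\sigma(s,f)\big).\tag{4}$$

*Here $K_\sigma$ does not depend on $(w,v)$. Equality holds when $b=v=1$ and $s=\sigma$.*

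*Proof.* Put $p_j=\pi+\mu(j-\frac12)/r$, and let $e_j$ be the $j$-th basis vector of $\mathbb R^r$. Choose one of three groups with the stated probability, and draw $u$ uniformly from it.

- *Anchors*, with probability $1-\mu$: the points $(1-\tau,0,0)$, $(1+\tau,0,0)$ and $(-(7-4\tau)/8,0,0)$.
- *Controls*, with probability $\mu/2$: for $j\le r$, the points $u_j=(1-(2j-2)\Delta,-\Delta\sqrt r\,e_j,0)$ and $u'_j=(-1,p_j\Delta\sqrt r\,e_j,0)$.
- *Payload points*, with probability $\mu/2$: the points $(1+\tau-\beta,-\sqrt r\lambda,-\eta)$.

Every first coordinate is at most $3$ in absolute value. Every squared norm is at most $9+B^2/8\le B^2/4$.

*Step 1: reduction to $b=v=1$.* Let $R_0(b,v)$ be the risk conditional on $u$ being an anchor and $\zeta=\pm\tau$. It is a weighted sum of six hinges. Two of their arguments vanish at $(1,1)$, namely

$$A_\pm=(1-b)(1\mp\tau)\pm\tau(1-v),$$

with weights $5/24$ for $A_+$ and $3/24$ for $A_-$. Write $(A_\pm)_+=(A_\pm+|A_\pm|)/2$, and bound the other four hinges below by their tangents at $(1,1)$. In the resulting affine part, the coefficients of $b$ and $v$ are

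$$-\frac13\Big[\frac{11}{16}(1-\tau)+\frac3{16}(1+\tau)-\frac{7-4\tau}8\Big]=0,\qquad \frac\tau3\Big[-\frac5{16}+\frac38+\frac3{16}-\frac14\Big]=0.$$

Hence $R_0(b,v)-R_0(1,1)\ge(|A_+|+|A_-|)/16$.

Put $\Gamma=|1-b|+\tau|1-v|$. We have $A_++A_-=2(1-b)$ and $A_+-A_-=2\tau(1-v)-2\tau(1-b)$. It follows that $\Gamma\le\frac32(|A_+|+|A_-|)$, so $R_0(b,v)-R_0(1,1)\ge\Gamma/24$.

The conditioning event has probability $(1-\mu)^2$. Its complement has probability at most $2\mu$, and there, replacing $(b,v)$ by $(1,1)$ changes the loss by at most $3\Gamma$. Since $(1-\mu)^2/24\ge6\mu$, this replacement never increases $R$.

*Step 2: the controls.* Let $b=v=1$. The anchors contribute a constant, and the payload points contribute $\frac\mu2G_\sigma(s,f)$.

The expected loss at $u_j$ is $\phi((2j-2+s_j)\Delta)$, where $\phi(a)=\mathbb E(a-\zeta)_+$. The left and right derivatives of $\phi$ at $\zeta_j$ are $p_j\mp\mu/(2r)$. This is the familiar characterization of quantiles [Koenker and Bassett, 1978]. By convexity, the loss at $u_j$ is at least

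$$\phi(\zeta_j)+p_j\Delta(s_j-\sigma_j)+\frac{\mu\Delta}{2r}|s_j-\sigma_j|.$$

The expected loss at $u'_j$ is at least $2-p_j\Delta s_j-\mathbb E\zeta$. Both bounds are equalities at $s_j=\sigma_j$, and their linear terms in $s_j$ cancel. Averaging over the $2r$ controls gives a constant plus $\frac{\mu\Delta}{4r^2}\|s-\sigma\|_1=\gamma\|s-\sigma\|_1$. ∎

### A.2 What a summary can retain

Let $C_0$ be a sufficiently large absolute constant, and let $D$ be the power of two in $[C_0N,2C_0N)$. Let $\xi_1,\dots,\xi_D$ be independent and uniform on $\{\pm1/\sqrt{d'}\}^{d'}$.

We consider payloads in which every $\beta$ and $\lambda$ is deterministic, and every $\eta$ is a fixed multiple of a fixed one of the $\xi_i$. The first part of the next proof is the usual information argument for the Index problem; see [Kremer et al., 1999] for that problem.

**Lemma 3.** *Let $d'\ge d/2$. Fix $\sigma^1,\dots,\sigma^D\in\{0,1\}^r$, an orthogonal $D\times D$ matrix $U$, and $\kappa>0$. Put $g_J=\sum_iU_{Ji}\xi_i$. Suppose that the following hold for each $J$.*

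*(a) $G_{\sigma^J}$ is differentiable at $(\sigma^J,0)$. Its gradient in $s$ has entries of absolute value at most $\gamma$, and its gradient in $f$ is $-\kappa g_J$.*

*(b) With probability at least $1/2$, we have $\frac12\le\|g_J\|^2\le2$ and*

$$G_{\sigma^J}(\sigma^J,g_J)=G_{\sigma^J}(\sigma^J,0)-\kappa\|g_J\|^2.$$

*Then every $k$-learner has worst-case expected excess risk at least $\mu\kappa/16$. If $d'\ge C_0N$, so does every span learner.*

*Proof.* Draw $J$ uniformly and independently of $\xi$, and use the distribution of Lemma 2 with $\sigma=\sigma^J$. The law of $(x,y)$ depends only on $\xi$.

Put $K'=K_\sigma+\frac\mu2G_\sigma(\sigma,0)$. By (4), (a) and convexity,

$$R(\hat w,\hat v)\ge K'-\frac{\mu\kappa}2\,g_J^\top\hat f,$$

where $\hat f$ is the last block of $\hat w$. The choice $w=(1,\sigma/\sqrt r,0)$, $v=1$ gives $R^*\le K'$. On the event in (b), the vector $w=(1,\sigma/\sqrt r,g_J)$ has norm at most $2$, and gives $R^*\le K'-\mu\kappa/4$. Therefore

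$$\mathbb E\big[R(\hat w,\hat v)-R^*\big]\ge\frac{\mu\kappa}2\Big(\frac14-\mathbb E\,g_J^\top\hat f\Big).$$

It remains to prove that $\mathbb E\,g_J^\top\hat f\le1/8$.

Let $\omega$ consist of the learner's randomness and, for each current example, its label, the list position of $u$, and the index of the atom of $\zeta$. Then $\omega$ is independent of $(\xi,J)$. It determines the set $S$ of indices $i$ for which $\xi_i$ occurs in the sample, and $|S|\le n$. The sample is a function of $(\omega,\xi_S,J)$.

*$k$-learners.* The message $M$ is a function of $(\xi,\omega)$, and $\hat f$ is a function of $(\omega,\xi_S,M,J)$. Put $\bar\xi_i=\mathbb E[\xi_i\mid\omega,\xi_S,M]$. Since $J$ is independent of $(\xi,\omega)$, $\|\hat f\|\le4$ and $U$ is orthogonal,

$$\mathbb E\,g_J^\top\hat f\le4\,\mathbb E\Big\|\sum_iU_{Ji}\bar\xi_i\Big\|\le4\Big(\frac1D\sum_i\mathbb E\|\bar\xi_i\|^2\Big)^{1/2}.$$

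The indices in $S$ contribute at most $n$ to the last sum. Condition on $(\omega,\xi_S)$. The signs in the remaining vectors are independent and uniform. For each such sign $\epsilon$, Pinsker's inequality gives $\mathbb E(\mathbb E[\epsilon\mid M])^2\le2I(\epsilon;M)$. By independence, these mutual informations sum to at most $H(M)\le kd\ln2$.

The remaining indices thus contribute at most $2kd\ln2/d'\le3k$. We obtain $\mathbb E\,g_J^\top\hat f\le4\sqrt{3N/D}\le1/8$.

*Span learners.* Let $\Pi$ project onto the span of $\xi_S$ and the last blocks of the $k$ selected vectors. It has rank at most $N$, it is a function of $(\xi,\omega)$, and $\hat f=\Pi\hat f$.

Let $\Xi$ be the matrix with columns $\xi_i$. A $d'\times D$ matrix of independent signs has expected squared operator norm at most $C(d'+D)$ [Vershynin, 2018, Theorem 4.4.5]. Hence

$$\mathbb E\|\Pi g_J\|^2=\frac1D\,\mathbb E\|\Pi\Xi\|_F^2\le\frac ND\,\mathbb E\|\Xi\|_{\rm op}^2\le CN\Big(\frac1D+\frac1{d'}\Big)\le\frac1{1024}.$$

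Again $\mathbb E\,g_J^\top\hat f\le4\,\mathbb E\|\Pi g_J\|\le1/8$. ∎

### A.3 Proof of Theorem 1

Write $D=2^h$, and let $i$ and $J$ range over $\{0,1\}^h$. Split the $h$ positions into $q$ blocks $I_1,\dots,I_q$, possibly empty, each of size at most $\lceil h/q\rceil$.

Index the coordinates of $s$ by the pairs $(l,a)$ with $l\le q$ and $a\in\{0,1\}^{I_l}$. Their number satisfies $q\le r\le2qD^{1/q}\le CqN^{1/q}$. The assumption on $d$ therefore gives $d'\ge\max\{d/2,32\}$.

Set $\sigma^J_{(l,a)}=\langle a,J_{I_l}\rangle\bmod2$. Let $\chi_i\in\{0,1\}^r$ indicate the $q$ pairs $(l,i_{I_l})$. Then

$$T_{iJ}:=\chi_i^\top\sigma^J\in\{0,\dots,q\},\qquad(-1)^{T_{iJ}}=(-1)^{\langle i,J\rangle}.$$

Thus $U_{Ji}=(-1)^{T_{iJ}}/\sqrt D$ is a normalized Hadamard matrix.

We use the classical representation of parity as an alternating sum of thresholds. Put $\nu_0=1/2$ and $\nu_t=(-1)^t$ for $t\ge1$, so that $\sum_{t=0}^T\nu_t=(-1)^T/2$. Put also

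$$\theta=\frac1{\sqrt D}+\sqrt{\frac{2\ln(8D)}{d'}},\qquad\alpha=\min\Big\{\frac B4,\frac\gamma{2\theta}\Big\}.$$

For every $i$ and every $t\in\{0,\dots,q\}$, the payload contains the triple

$$\beta=\gamma\big(\tfrac12-t\big),\qquad\lambda=\gamma\chi_i,\qquad\eta=-\alpha\nu_t\xi_i.$$

Condition (3) holds because $q\le r$ and $\gamma r\le1$.

*Condition (a).* At $(\sigma^J,0)$, the argument of $\psi_{\sigma^J}$ is $\gamma(T_{iJ}-t+\frac12)$. If $t>T_{iJ}$, it is at most $-\gamma/2$, where the slope is $0$. Otherwise it lies in $[\gamma/2,\tau-\gamma/2]$, where the slope is $\pi$. The entries of the gradient in $s$ therefore lie in $[0,\gamma]$. The gradient in $f$ is

$$-\frac{\pi\alpha}{(q+1)D}\sum_i\xi_i\sum_{t\le T_{iJ}}\nu_t=-\kappa g_J,\qquad\kappa=\frac{\pi\alpha}{2(q+1)\sqrt D}.$$

*Condition (b).* Given $\xi_i$, the variable $\xi_i^\top g_J-U_{Ji}$ is a weighted sum of independent signs whose squared weights total at most $1/d'$. By Hoeffding's inequality and a union bound, $\max_i|\xi_i^\top g_J|\le\theta$ with probability at least $3/4$.

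On this event, moving $f$ from $0$ to $g_J$ changes each argument by at most $\alpha\theta\le\gamma/2$. Each argument stays within its linear piece, which gives the identity in (b).

Finally, $\|g_J\|^2$ has mean $1$ and variance at most $2/d'$. By Chebyshev's inequality, it lies in $[\frac12,\frac32]$ with probability at least $3/4$. This proves (b).

Lemma 3 now gives $\mathcal E\ge c\alpha/(q\sqrt N)$. Substituting $\theta\le C/\sqrt m$ and $\gamma\ge c\tau/(q^3N^{3/q})$ yields (1). ∎

### A.4 Proofs of Theorems 2 and 3

By the Gilbert–Varshamov bound, there are $D$ binary words of some length $\ell\le C\log D$ with pairwise distances at least $\ell/4$. Let $\sigma^i$ be the $i$-th word followed by its complement, and let $r=2\ell$. Each $\sigma^i$ has $r/2$ ones. For $i\ne J$, at least $r/8$ ones of $\sigma^J$ lie outside the support of $\sigma^i$. The assumption on $d$ gives $d'\ge d/2$.

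Put $L=D\gamma r/14=D\mu\tau/(112r^2)$. Since $D\ge C_0$ and $r\le C\log D$, we have $L\ge4\tau$. For each $i$, the payload contains the triple

$$\beta=0,\qquad\lambda_i=D\gamma\big(\tfrac87\sigma^i-\mathbf 1\big),\qquad\eta_i=-\tfrac L2\,\xi_i.$$

Both $\sqrt r\|\lambda_i\|$ and $\|\eta_i\|$ are at most $D\gamma r\le D\tau\le B/4$, so (3) holds.

We have $\lambda_J^\top\sigma^J=L$. For $i\ne J$,

$$\lambda_i^\top\sigma^J\le D\gamma\Big(\frac17\cdot\frac{3r}8-\frac r8\Big)=-L.$$

Take $U$ to be the identity, so that $g_J=\xi_J$ has norm $1$. At $(\sigma^J,0)$, the $J$-th term has slope $1$ and all others have slope $0$. The gradient is $\lambda_J/D$ in $s$ and $-\kappa\xi_J$ in $f$, where

$$\kappa=\frac L{2D}=\frac{\mu\tau}{224r^2}.$$

This proves (a). Moving $f$ to $\xi_J$ changes each argument by at most $L/2$. The $J$-th argument stays at least $2\tau$ and the others stay negative, so (b) holds with probability one. Lemma 3 proves Theorem 2.

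If $d\ge CN$ as well, then $d'\ge C_0N$ in both constructions. The last statement of Lemma 3 then proves Theorem 3. ∎

## Appendix B: Upper Bounds and Rates

We return to the original scaling. We use the standard bound obtained by symmetrization and contraction [Bartlett and Mendelson, 2002]. For a $1$-Lipschitz function of linear scores whose parameter and feature norms have product at most $\Lambda$, the expected uniform deviation on $t$ independent examples is at most $C\Lambda/\sqrt t$.

### B.1 Proof of Lemma 1

Let $Q_y$ be the law of $z$ given $y$. Let $\hat Q_y$ be its empirical version, based on the $n_y$ current examples with label $y$. If $n_y=0$, take the point mass at $0$. Let $\hat R$ be the risk when $(x,y)$ has its true law and $z$ is drawn from $\hat Q_y$ independently of $x$ given $y$. We claim that

$$\mathbb E\sup_{w\in\mathbb R^d,\ \|v\|\le1}|\hat R(w,v)-R(w,v)|\le C\tau/\sqrt n.\tag{5}$$

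By conditional independence, the supremum is at most $\sum_yP(y)W_y$, where

$$W_y=\sup_{a\in\mathbb R,\ \|v\|\le1}\Big|\int(a-v^\top z)_+\,d(\hat Q_y-Q_y)\Big|.$$

Clipping $a$ to $[-\tau,\tau]$ does not change the integral. The standard bound, together with $W_y\le\tau$ when $n_y=0$, gives $\mathbb E[W_y\mid n_y]\le C\tau/\sqrt{n_y+1}$. Since $\mathbb E(n_y+1)^{-1}\le1/(nP(y))$, Jensen's inequality proves (5). Minimizing $\hat R$ over $\|w\|\le B$, $\|v\|\le1$ gives the upper bound.

For the lower bound, take $x=0$ and $z=y\zeta$. Let $\zeta\in\{\pm\tau\}$ have mean $\epsilon\tau\vartheta$, where $\epsilon$ is an unknown uniform sign and $\vartheta=1/(5\sqrt n)$. Then $R(w,v)\ge1-\epsilon v\tau\vartheta$, with equality at $v=\epsilon$.

The two laws of the sample have Kullback–Leibler divergence at most $3n\vartheta^2$, and hence total variation distance at most $1/4$. Since $|\hat v|\le2$, we get $\mathbb E[\epsilon\hat v]\le1/2$. The expected excess risk is at least $\tau\vartheta/2$. ∎

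### B.2 Proof of Theorem 4

*Rounding.* Given $\|a\|\le1$, round its coordinates independently and without bias to neighboring points of $d^{-1/2}\mathbb Z$. The result $\tilde a$ has norm at most $2$. For every fixed $g$,

$$\mathbb E|g^\top(\tilde a-a)|\le\frac{\|g\|}{2\sqrt d}.$$

The integer vector $\sqrt d\,\tilde a$ has $\ell_1$ norm at most $2d$. There are at most $2^d\binom{3d}d\le2^{4d}$ such vectors, so $4d$ bits suffice to store $\tilde a$.

*Storing examples.* If $n\ge k$, empirical risk minimization on the current sample over $\|w\|\le B$, $\|v\|\le1$ has excess risk at most $CB/\sqrt N$.

Otherwise, store $\lfloor k/5\rfloor$ independent rounded old examples with their labels. Complete each with an independent draw from $\hat Q_y$, and minimize the empirical risk over the same set. Given the current sample, the completed examples are i.i.d. Their population risk differs from $\hat R$ by at most $B/(2\sqrt d)$ on that set. The standard bound and (5) give excess risk at most

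$$C\big(B/\sqrt N+B/\sqrt d+\tau/\sqrt n\big).$$

*Storing models.* Let $\Psi$ be the set of functions $a\mapsto\mathbb E(a-\zeta)_+$, where $\zeta$ is any random variable in $[-\tau,\tau]$. The uniform distance on $\mathbb R$ between two such functions is attained on $[-\tau,\tau]$. On that interval they are convex and $1$-Lipschitz, with values in $[0,2\tau]$.

Bronshtein [1976] shows that the convex $1$-Lipschitz functions from $[-1,1]$ to $[0,2]$ have uniform $\varepsilon$-covering number at most $\exp(C/\sqrt\varepsilon)$ for $\varepsilon\le1$. By rescaling, $\Psi$ contains a net with at most $\sqrt{k/5}$ elements and radius $\rho\le C\tau/\log^2k$. For bounded $k$, one element suffices.

For each pair $p=(\psi_{+1},\psi_{-1})$ of net elements, define

$$F_p(w)=\mathbb E\,\psi_y(1-yw^\top x),\qquad V_p=\min_{\|w\|\le B}F_p(w)\in[0,2].$$

Rounding a minimizer, scaled by $1/B$, shows that some $w_p$ described by $4d$ bits satisfies $\|w_p\|\le2B$ and $F_p(w_p)\le V_p+B/(2\sqrt d)$. Store $w_p$ together with $V_p$ rounded to $d$ bits. The total is at most $kd$ bits.

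In the current stage, each $v$ with $\|v\|\le1$ determines two elements of $\Psi$, through the laws of $yv^\top z$ under $\hat Q_y$ for $y=\pm1$. Let $p(v)$ be a nearest pair in the net. Then $|\hat R(w,v)-F_{p(v)}(w)|\le\rho$ for all $w$.

Choose $\hat v$ to minimize the stored value of $V_{p(v)}$, and set $\hat w=w_{p(\hat v)}$. Then

$$\hat R(\hat w,\hat v)\le\min_{\|w\|\le B,\ \|v\|\le1}\hat R(w,v)+2\rho+CB/\sqrt d.$$

By (5), the excess risk is at most $C(\tau/\log^2k+B/\sqrt d+\tau/\sqrt n)$. Using whichever scheme has the smaller bound proves (2). ∎

### B.3 Proof of Corollary 1

In each part, the assumptions on $d$ absorb $B/\sqrt d$ into the claimed rate, so Theorem 4 gives the upper bound. They also give $m=N$. Lemma 1 supplies the lower bound $c\tau/\sqrt n$.

For (i), apply Theorem 1 with $q=\min\{\lceil3/\delta\rceil,\lceil\log_2N\rceil\}$. Then $N^{3/q}\le8N^\delta$, and (1) is at least $cB/(q^4\sqrt N)$.

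For (ii), apply Theorem 2 and use $N\le2k$.

For (iii), apply Theorem 1 with $q=\lceil\log_2N\rceil$. This gives

$$\mathcal E(k,n)\ge c\min\Big\{\frac B{\sqrt N\log N},\ \frac\tau{\log^4N}\Big\}.\qquad∎$$
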